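# How many examples does a Hessian sketch need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klochkov and Liu (2024) set the hyperparameters of LiSSA, a solver for influence functions, from the trace and the largest eigenvalue $\lambda_1$ of the Gauss–Newton Hessian $H$. They estimate $\lambda_1$ from a $d\times d$ sketch built from mini-batches of size $B$, and leave its sampling error unanalyzed. We determine how far this step can be improved, assuming that each probe gets an independent batch. Let $r=\mathrm{Tr}(H)/\lambda_1$ and $s=\|H\|_F^2/\lambda_1^2$. In the worst case under their second-moment condition, every estimator needs $d\gtrsim s+r^2/B$ to find $\lambda_1$ within a factor of two. This is tight for $B\gtrsim r$, and tight up to one logarithm for all $B$. The best non-adaptive choice of probes needs $\Theta(r^2)$ examples, whereas adaptive probes need $O(r\log^2r)$. For Gaussian gradients we find the exact constant. When $d\to\infty$, $s=o(d)$, and $d$ is of order $r^2/(r+2B)$, consistent estimation has a sharp threshold at
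$$d=\frac{r^2}{r+2B}.$$

## 1 Introduction

Influence functions trace a prediction back to training examples (Koh and Liang, 2017). Computing them requires inverse Hessian-vector products, often obtained with the stochastic iteration LiSSA (Agarwal et al., 2017). Klochkov and Liu (2024) replace the search over its hyperparameters with a measurement. For damping $\lambda$, they recommend a step size near $1/\lambda_1$, a batch size of order $r$, and about $\lambda_1/\lambda$ steps. All three choices depend on $\lambda_1$.

They measure $\lambda_1$ with the sketch of Swartworth and Woodruff (2023). Given exact Hessian-vector products, it has error $O(\|H\|_F/\sqrt d)$, which is optimal. In a large model, however, each column of the sketch is computed on a mini-batch. Klochkov and Liu point out that the guarantee does not cover this noise. In this paper we find the price of the noise, for every estimator.

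With exact products, $O(r)$ non-adaptive probes suffice. With sampled products, $O(r\log^2r)$ examples suffice if probes are chosen adaptively. We show in Section 3 that the two restrictions together raise the cost to $r^2$ examples. Keeping the full products, instead of their projections, does not help. The proof adapts an argument of Li and Woodruff (2016) for exact linear measurements. Our upper bounds use the Grothendieck method of Guédon and Vershynin (2016), products of independent factors as in Kong and Valiant (2017), and the second-moment analysis of streaming power iterations (Jain et al., 2016; see also Hardt and Price, 2014, and Gu et al., 2026).

In Section 4 we consider Gaussian gradients. Here a large eigenvalue changes both the mean of the sketch and the covariance of its noise. Each effect alone has a known detection threshold: that of the spiked Wigner model, and that of the spiked covariance model (Baik et al., 2005; Onatski et al., 2013; Montanari et al., 2015; Perry et al., 2018). In the sketch the two effects interact, and to our knowledge the resulting threshold is new. We use the second-moment method for the lower bound and the resolvent method of Benaych-Georges and Nadakuditi (2012) for the upper bound.

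## 2 Background and notation

**Sampled Hessians.** A *problem* is the law of a per-example Gauss–Newton Hessian $H_x\succeq0$ on $\mathbb R^N$, with mean $H\ne0$. Any such law arises from a linear softmax model with $N+1$ classes at $\theta=0$. Indeed, take logits $\sqrt{N+1}\,UH_x^{1/2}\theta$, where the $N$ columns of $U$ are orthonormal and orthogonal to $\mathbf 1$.

We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $H$, and set
$$\tau=\mathrm{Tr}(H),\qquad r(H)=\tau/\lambda_1,\qquad s(H)=\|H\|_F^2/\lambda_1^2 .$$
Then $1\le s(H)\le r(H)\le N$. A batch Hessian $\tilde H$ is the average of $B$ independent copies of $H_x$. The condition of Klochkov and Liu, with their suggested constant, is
$$\mathbb E\tilde H^2-H^2\preceq\frac2B\,\mathrm{Tr}(H)\,H.\tag{C.1}$$
It holds for all $B$ once it holds for $B=1$. For $2\le s\le r$, let $\mathcal P(r,s)$ consist of the problems, in any dimension, that satisfy (C.1), $r(H)\le r$ and $s(H)\le s$.

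A problem is *Gaussian* if $H_x=xx^\top$ with $x\sim\mathcal N(0,H)$. Such problems satisfy (C.1), since $\mathbb EH_x^2-H^2=\tau H+H^2$.

**The sampled sketch.** Let $\Phi\in\mathbb R^{d\times N}$ have independent rows $\phi_j\sim\mathcal N(0,I)$, and let $\tilde H_1,\dots,\tilde H_d$ be independent batch Hessians. Up to a factor $d$, the sketch is the non-symmetric matrix
$$M_{ij}=\phi_i^\top\tilde H_j\phi_j .$$
It costs $dB$ examples, and its mean given $\Phi$ is $K=\Phi H\Phi^\top$. An estimator is any function of $(\Phi,M)$, possibly randomized. It *succeeds* on a class if, for each problem in the class, $\lambda_1/2\le\hat\lambda\le2\lambda_1$ with probability at least $2/3$. The letters $c,C$ denote positive absolute constants.

## 3 Sketch dimension and choice of batch size

Our first result describes how the sketch dimension trades against the batch size.

**Theorem 1.** *Let $2\le s\le r$, $B\ge1$, and $V=s+r^2/B$.*

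*(a) If some estimator succeeds on $\mathcal P(r,s)$, then $d\ge cV$.*

*(b) Some estimator succeeds on $\mathcal P(r,s)$ if $d\ge CV$ and $B\ge Cr$. For arbitrary $B$, some estimator succeeds if $d\ge CV\log V$.*

The term $s$ is the cost of an exact sketch. The term $r^2/B$ is the cost of sampling, and it is present even when a single eigenvalue dominates the Frobenius norm. Part (b) needs no moment assumption beyond (C.1).

One might hope to avoid the cost $r^2$ with other probes, unequal batches, or a richer record of each product. A *non-adaptive scheme* covers all of these options. It fixes probes $\phi_1,\dots,\phi_n$ in advance, possibly at random and with repetitions. It then observes the full vectors $H_{x_i}\phi_i$ for $n$ independent examples.

**Theorem 2.** *Let $r\ge2$. A non-adaptive scheme that succeeds on $\mathcal P(r,r)$ needs at least $cr^2$ examples and at least $cr$ distinct probes. The sampled sketch attains both bounds up to constants. If probes may depend on earlier products, $O(r\log^2r)$ examples suffice.*

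A LiSSA run with the recommended hyperparameters uses about $r\lambda_1/\lambda$ examples. So when $r\gg\lambda_1/\lambda$, non-adaptive tuning costs more in the worst case than the run it prepares.

**Remark 1.** The hard problems in Theorems 1 and 2 have per-example Hessians of full rank. Neither lower bound covers schemes that apply several probes to the same example.

## 4 Can sampling noise help?

Condition (C.1) only bounds the noise from above. For Gaussian problems the noise covariance is determined by $H$, so the noise itself carries information about $\lambda_1$. Define
$$t=\sqrt{B/d},\qquad \zeta_c=\frac{1+\sqrt{1+8t^2}}2,\qquad \lambda_c=\frac{\tau}{d\zeta_c}=\frac{2\,\mathrm{Tr}(H)}{d+\sqrt{d^2+8dB}}.$$
Since $\zeta_c^2=\zeta_c+2t^2$, we have
$$\lambda_1>\lambda_c\iff d>\frac{r(H)^2}{r(H)+2B}.$$

The estimator that reaches this threshold uses a singular value. Rescale the columns $M_j$ of the sketch, and set
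$$Y_j=\sqrt{B/M_{jj}}\;M_j,\qquad\hat\tau=\mathrm{Tr}(M)/d,\qquad\hat\sigma=\|Y\|/\sqrt{d\hat\tau}.$$
To remove the bias of $\hat\sigma$, we use the functions
$$\sigma(\zeta)=\sqrt{\zeta+t^2}\,\Big(1+\frac1\zeta\Big),\qquad\Psi(b,\zeta)=\frac{b(\zeta+t^2)}{\zeta^2}+\frac{t^2b(2+b)}{\zeta}.$$
Let $\hat\zeta\ge\zeta_c$ solve $\sigma(\hat\zeta)=\max\{\hat\sigma,\sigma(\zeta_c)\}$, and let $\hat\beta>0$ solve $\Psi(\hat\beta,\hat\zeta)=1$. The estimate is $\hat\lambda=\hat\tau\hat\beta/d$. It depends only on $M$ and $B$.

**Theorem 3.** *Let $d\to\infty$, and let $B=B(d)\ge1$ be arbitrary.*

*(a) For every sequence of Gaussian problems with $s(H)=o(d)$ and $\lambda_1/\lambda_c\to\gamma\in(1,\infty)$, we have $\hat\lambda/\lambda_1\to1$ in probability.*

*(b) For every $\gamma\in(0,1)$ there is $p>0$ with the following property. For every $\alpha\ge1$ and all large $d$, there are two priors on Gaussian problems with $s(H)\le2$, in a sufficiently large dimension $N$, such that:*

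- *under the first, $\lambda_1/\lambda_c=\gamma+o(1)$;*
- *under the second, $\lambda_1$ is at least $\alpha$ times smaller;*
- *the two laws of $(\Phi,M)$ are at total variation distance at most $1-p$.*

Below the threshold, then, no estimator achieves any fixed approximation factor with probability tending to one.

The formula has two consequences for Gaussian gradients. Raising the batch size barely lowers the threshold until $B$ is comparable to $r$. Also, the number of examples at the threshold, $Br^2/(r+2B)$, grows from about $r$ at $B=1$ to $r^2/2$ for large $B$. Single-example batches are therefore the cheapest, although by Theorem 1 this saving is not available under (C.1) alone.

## 5 Conclusion

Under (C.1), and with independent batches, the tuning step of Klochkov and Liu needs a sketch of dimension $s+r^2/B$ in the worst case, and no non-adaptive redesign avoids $r^2$ examples. Their reported statistics give values of $r$ between about 15 and 100, so their choice $d=5000$ lies well above the Gaussian threshold. Our bounds limit how far the budget can be cut. We leave open whether the logarithm in Theorem 1(b) is needed for small batches.

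## A Auxiliary lemmas

We freely use Gaussian concentration and the Bernstein, Sudakov–Fernique, Chevet and Grothendieck inequalities (Vershynin, 2018). Symmetric matrices carry the Frobenius inner product.

**Lemma 1.** *Let $y_1,\dots,y_B\sim\mathcal N(0,K)$ be independent, with $K_{jj}>0$. Put $M_j=B^{-1}\sum_by_by_b^\top e_j$ and $Y_j=\sqrt{B/M_{jj}}\,M_j$. Then*
$$Y_j\overset d=K^{1/2}\xi+(\chi-g)\frac{Ke_j}{\sqrt{K_{jj}}},\qquad g=\frac{e_j^\top K^{1/2}\xi}{\sqrt{K_{jj}}},\tag{1}$$
*where $\xi\sim\mathcal N(0,I)$ and $\chi\sim\chi_B$ are independent. If $K\succ0$, then $Y_j$ has density*
$$c_{B,d}\,\mathbf 1_{\{y_j>0\}}\,y_j^{B-1}\,\frac{\exp(-y^\top K^{-1}y/2)}{\det(K)^{1/2}K_{jj}^{(B-1)/2}}.\tag{2}$$

*Proof.* Condition on the $j$-th coordinates of the $y_b$. They form a vector in $\mathbb R^B$ of length $\sqrt{K_{jj}}\,\chi$, and $Y_j$ combines the $y_b$ with coefficients given by its direction. So the $j$-th coordinate of $Y_j$ is $\sqrt{K_{jj}}\,\chi$. Given that coordinate, $Y_j$ has the corresponding conditional law of $\mathcal N(0,K)$. This gives both formulas. ∎

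In particular, for a unit vector $\phi$ and independent $x_1,\dots,x_\nu\sim\mathcal N(0,I)$,
$$\frac1\nu\sum_lx_lx_l^\top\phi\overset d=a\phi+\sqrt{a/\nu}\,(I-\phi\phi^\top)\xi,\qquad a\sim\chi^2_\nu/\nu.\tag{3}$$

**Lemma 2.** *Suppose $s(H)/d\to0$. Then $K=\tau I+L+R$, where $L\succeq0$ has rank $o(d)$ and*
$$\|L\|=(1+o_P(1))\,d\lambda_1,\qquad\|R\|=o_P(d\lambda_1).$$
*Moreover, $\max_j|K_{jj}-\tau|=o_P(d\lambda_1)$.*

*Proof.* Write $K=\sum_i\lambda_iz_iz_i^\top$ with independent $z_i\sim\mathcal N(0,I_d)$. Let $\delta=(s(H)/d)^{1/4}$, and let $L$ collect the terms with $\lambda_i>\delta\lambda_1$. There are $k\le\delta^2d$ of them, so these $\lambda_i$ sum to $o(d\lambda_1)$. A $d\times k$ Gaussian matrix has all singular values $(1+o_P(1))\sqrt d$, which gives $\|L\|$.

For the other terms, Bernstein's inequality on a net of the sphere gives
$$\mathbb E\Big\|\sum_{i>k}\lambda_i(z_iz_i^\top-I)\Big\|\le C(\sqrt d\,\|H\|_F+d\delta\lambda_1)=o(d\lambda_1).$$
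Finally, $\mathbb E\sum_j(K_{jj}-\tau)^2=2d\|H\|_F^2=o(d^2\lambda_1^2)$. ∎

The next lemma is a symmetric, weighted form of the argument of Li and Woodruff (2016).

**Lemma 3.** *Let $(P_\mu)$ be a Gaussian location family indexed by symmetric matrices. Suppose its likelihood ratios satisfy $\mathbb E_0\mathcal L_\mu\mathcal L_{\mu'}=e^{\langle\mu,Q\mu'\rangle}$ for a linear operator $Q\succeq0$. Let $\bar P$ be the mixture over $\mu=h(zz^\top-I)$ with $z\sim\mathcal N(0,I)$. Then $\mathrm{TV}(\bar P,P_0)\le7h^2\sqrt{\mathrm{Tr}\,Q^2}$.*

*Proof.* Put $\delta=h^4\mathrm{Tr}\,Q^2$. We may assume $\delta\le1/49$. Let $A_z=h^2Q(zz^\top-I)$. The covariance operator of $zz^\top$ is twice the identity, so $\mathbb E\|A_z\|_F^2=2\delta$. Thus $\mathcal E=\{\|A_z\|_F\le1/4\}$ fails with probability at most $32\delta$.

Let $\tilde{\mathcal L}=\mathbb E_z[\mathbf 1_{\mathcal E}\mathcal L_\mu]$. For symmetric $A$ with $\|A\|\le1/4$, we have $\mathbb E e^{z'^\top Az'-\mathrm{Tr}A}\le e^{2\|A\|_F^2}$. Hence
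$$\mathbb E_0\tilde{\mathcal L}^2\le\mathbb E\big[\mathbf 1_{\mathcal E}e^{2\|A_z\|_F^2}\big]\le\mathbb P(\mathcal E)+6\delta.$$
Since $\mathbb E_0\tilde{\mathcal L}=\mathbb P(\mathcal E)$, we get $\mathbb E_0(\tilde{\mathcal L}-1)^2\le38\delta$. The distance is therefore at most $\frac12(\sqrt{38\delta}+32\delta)\le7\sqrt\delta$. ∎

**The limit $N\to\infty$.** Two of our hard instances have an isotropic background and a spike along a uniformly random unit vector $v$. In both, the law of $M$ given $(\Phi,v)$ depends only on $\Gamma=\Phi\Phi^\top/N$ and $z=\Phi v$. It is continuous in $(\Gamma,z)$ in total variation for $\Gamma\succ0$, by (2) and the $L^1$ continuity of translations.

Let $N\to\infty$ with $d$, $B$ and the spike size fixed. Then $\Gamma\to I$, and the law of $z$ given $\Phi$ tends to $\mathcal N(0,I_d)$ in total variation. So, at an arbitrarily small cost in total variation, we may take $\Gamma=I$ and $z\sim\mathcal N(0,I_d)$, and discard $\Phi$.

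## B Postponed proofs from Section 3

### B.1 Lower bounds in Theorem 2

We may assume that $r$ exceeds a large constant, since at least one product is always needed. Take $N=\lfloor r\rfloor$. Let $W$ be a standard Gaussian element of the space of symmetric $N\times N$ matrices. Define
$$D=2I+\frac{W+\mu}{\sqrt N},\qquad H_x=D+\frac16\sum_{l=1}^6x_lx_l^\top,\qquad x_l\sim\mathcal N(0,I).$$
The matrix $D$ is drawn once, and the $x_l$ are drawn afresh for each example. We compare $\mu=0$ with $\mu=20N^{-1/2}(zz^\top-I)$, where $z\sim\mathcal N(0,I)$.

With probability at least $0.99$, we have $\|W\|\le1.5\sqrt N$ and $\|z\|^2\ge0.95N$. On this event $D\succeq0$ in both cases. Also $H=D+I$ and
$$\mathbb EH_x^2-H^2=\tfrac{N+1}6I\preceq\tau H,$$
so both problems lie in $\mathcal P(r,r)$. The first has $\lambda_1\le4.5$ and the second has $\lambda_1\ge20$. A successful scheme therefore forces the two laws of its observations to be at distance at least $0.3$.

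Condition on the probes, which we may take to be unit vectors, and let $d$ bound the number of distinct ones. By (3), the $i$-th product can be simulated from
$$a_i,\qquad\phi_i^\top(W+\mu)\phi_i,\qquad\sqrt{\tfrac6{Na_i}}\,(W+\mu)\phi_i+\xi_i,$$
where $a_i\sim\chi_6^2/6$ and $\xi_i\sim\mathcal N(0,I)$ are independent. We reveal all three quantities and condition on the $a_i$.

Let $P$ be the projection onto $\mathrm{span}\{\phi_i\phi_i^\top\}$. Write the third quantities together as $\mathcal A(W+\mu)+\xi$, and put $\mathcal A'=\mathcal A(I-P)$. The data are equivalent to the pair $P(W+\mu)$ and $\mathcal A'(W+\mu)+\xi$. These are independent Gaussian vectors for each fixed $\mu$. Thus Lemma 3 applies with
$$Q=P+\mathcal A'^*(I+\mathcal A'\mathcal A'^*)^{-1}\mathcal A',\qquad0\preceq Q\preceq I.$$

Since $\mathbb E\|W\phi_i\|^2=(N+1)/2$, we have
$$\mathrm{Tr}\,Q\le n+\mathrm{Tr}(\mathcal A^*\mathcal A)\le n+\sum_i6/a_i.$$
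The right side has mean $10n$. Also, $Q$ vanishes on matrices that annihilate every probe, so its rank is at most $dN$. Using $\mathrm{Tr}\,Q^2\le\mathrm{Tr}\,Q$, Lemma 3 gives
$$0.3\le\frac{2800}N\sqrt{\min\{10n,\ dN\}}.$$
Hence $n\ge cr^2$ and $d\ge cr$. ∎

### B.2 Proof of Theorem 1(a)

The sketch is a non-adaptive scheme with $d$ distinct probes, and $\mathcal P(s,s)\subseteq\mathcal P(r,s)$. So Section B.1 gives $d\ge cs$. It remains to prove $dB\ge cr^2$.

For a uniformly random unit vector $v$, let
$$H_x=h\,vv^\top+\frac1N\Big(uI+\frac16\sum_{l=1}^6x_lx_l^\top\Big),$$
where $u\sim\chi^2_6/6$ and $x_l\sim\mathcal N(0,I)$ are drawn independently for each example. Then $H=hvv^\top+2I/N$, and $\mathbb EH_x^2-H^2=\frac{N+3}{6N^2}I$, so (C.1) holds. For $h\in\{4/r,\,20/r\}$ and large $N$, both problems lie in $\mathcal P(r,2)$, and their top eigenvalues differ by a factor greater than 4. We show that both sketches are close in law to the sketch with $h=0$.

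Pass to the limit $N\to\infty$ and put $\nu=6B$. By (3),
$$M_{jj}=hz_j^2+a_j+\bar u_j,\qquad M_{ij}=hz_iz_j+\sqrt{a_j/\nu}\,\xi_{ij}\quad(i\ne j).$$
Here $a_j,\bar u_j\sim\chi_\nu^2/\nu$ and $\xi_{ij}\sim\mathcal N(0,1)$ are all independent. Reveal the $a_j$.

The law of $\bar u_j$ has location Fisher information $\mathcal I=\nu^2/(2(\nu-4))\le3\nu/2$. A shift by $w$ moves the square root of its density by at most $|w|\sqrt{\mathcal I}/2$ in $L^2$. Squared Hellinger distance is subadditive over independent coordinates. So deleting all the shifts $hz_j^2$ costs at most $Ch\sqrt{d\nu}$ in total variation. After this deletion the diagonal carries no information.

The off-diagonal entries fit Lemma 3. The nonzero eigenvalues of $Q$ are $\frac\nu2(a_i^{-1}+a_j^{-1})$ for $i<j$, and $\mathbb Ea_j^{-2}\le4.5$. Altogether, the distance to the case $h=0$ is at most
$$C\big(h\sqrt{dB}+h^2dB\big).$$
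If $dB\le cr^2$, this is below $0.1$ for both values of $h$. No estimator can then succeed on both. ∎

### B.3 Proof of Theorem 1(b) for large batches

Let $A^\circ$ denote a matrix $A$ with its diagonal set to zero. We use the estimator
$$\hat\lambda=d^{-2}\max\{\langle M^\circ,X\rangle:\ X\succeq0,\ X_{jj}=1\text{ for all }j\}.$$

**Signal.** Consider the same program with $K$ in place of $M$, as $s/d\to0$. By Lemma 2, its value is at most $\|K^\circ\|/d\le(1+o_P(1))\lambda_1$.

For a lower bound, write $K=\sum_i\lambda_iz_iz_i^\top$ and take $X=yy^\top$ with $y=\mathrm{sign}(z_1)$. The first term contributes $\lambda_1(\|z_1\|_1^2-\|z_1\|^2)$ to $y^\top K^\circ y$. The remaining terms have total mean zero and variance at most $2d^2\|H\|_F^2$. So the value is at least $(2/\pi-o_P(1))\lambda_1$. For $d\ge Cs$, it lies in $[0.6\lambda_1,\,1.1\lambda_1]$ with probability at least $0.9$.

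**Noise.** Let $\Delta=M-K$. By Grothendieck's inequality, the two values differ by at most $2d^{-2}\|\Delta^\circ\|_{\infty\to1}$. We have $\Delta_{ij}=\phi_i^\top w_j$, where $w_j=(\tilde H_j-H)\phi_j$. These vectors are independent and centered, with covariance $\Sigma\preceq2\tau H/B$.

The matrix $\Delta^\circ$ is four times the average, over subsets $J\subseteq[d]$, of its restriction to $J^c\times J$. Fix $J$ and let $\mathcal T=\{\sum_{j\in J}\pm w_j\}$. The probes indexed by $J^c$ are independent of $\mathcal T$. Chevet's inequality gives
$$\mathbb E\|\Delta_{J^c,J}\|_{\infty\to1}\le\sqrt d\;\mathbb E\max_{w\in\mathcal T}\|\Phi_{J^c}w\|\le\sqrt d\;\mathbb E\Big[\sqrt d\max_{w\in\mathcal T}\|w\|+\sum_{j\in J}\|w_j\|\Big].$$
By symmetrization and contraction,
$$\mathbb E\max_{w\in\mathcal T}\|w\|=\mathbb E\sup_{\|y\|\le1}\sum_{j\in J}|y^\top w_j|\le d\|\Sigma\|^{1/2}+2\sqrt{d\,\mathrm{Tr}\,\Sigma}.$$
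The expected difference between the two values is therefore at most
$$C\lambda_1\big(\sqrt{r/B}+r/\sqrt{dB}\big).$$
For $B\ge Cr$ and $d\ge CV$, the difference is below $0.1\lambda_1$ with probability at least $0.9$. ∎

Taking both $B$ and $d$ of order $r$ gives the non-adaptive upper bound in Theorem 2.

### B.4 Proof of Theorem 1(b) for arbitrary batches

Normalize $\lambda_1=1$, and let $v$ be a top unit eigenvector. By (C.1), the matrix $\Sigma=\mathbb E\tilde H^2$ satisfies $\mathrm{Tr}\,\Sigma\le2V$ and $\|\Sigma\|\le1+2r/B\le3\sqrt V$.

Put $k=\lceil C_0\log V\rceil$ and $m=\lceil6V/\varepsilon\rceil$. The constant $C_0$ will be large, and the constant $\varepsilon$ small in terms of $C_0$. Choose disjoint sets $J_0,\dots,J_k\subseteq[d-1]$ of size $m$, and define
$$w=\frac1{\sqrt m}\sum_{j\in J_0}\tilde H_j\phi_j,\qquad A_l=\frac1m\sum_{j\in J_l}\tilde H_j\phi_j\phi_j^\top,\qquad Z=\phi_d^\top A_k\cdots A_1w.$$
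The number $Z$ is a function of the sketch:
$$Z=m^{-k-1/2}M_{d,J_k}M_{J_k,J_{k-1}}\cdots M_{J_1,J_0}\mathbf 1.$$
We take $\hat\lambda=|Z|^{1/(k+1)}$, which scales correctly with $H$.

The $A_l$ are independent with mean $H$. For fixed $u$, Gaussian fourth moments give
$$\mathbb E\|A_lu\|^2\le\Big(1+\frac{3\,\mathrm{Tr}\,\Sigma}m\Big)\|u\|^2\le(1+\varepsilon)\|u\|^2,\qquad\mathrm{Var}(v^\top A_lu)\le\frac{3\|\Sigma\|}m\|u\|^2\le\frac{2\varepsilon}{\sqrt V}\|u\|^2.$$
If $\varepsilon\le1/(4C_0)$, then $(1+\varepsilon)^k\le2V^{1/4}$. Thus $\mathbb EZ^2\le4V^{5/4}$, and $|Z|\le CV$ with probability at least $0.9$.

For the lower bound, let $\bar H=m^{-1}\sum_{j\in J_0}\tilde H_j$, $u_0=\bar Hv$ and $u_l=A_lu_{l-1}$. The two moment bounds also hold with $\bar H$ in place of $A_l$. The sequence $v^\top u_l$ is a martingale with mean 1, so
$$\mathrm{Var}(v^\top u_k)\le2\varepsilon V^{-1/2}(k+1)(1+\varepsilon)^k\le CC_0\varepsilon.$$
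For small $\varepsilon$, we get $v^\top u_k\ge1/2$ with probability at least $0.99$.

Put $y=A_1^\top\cdots A_k^\top v$. Given the batches and the $A_l$, the variable $y^\top w$ is centered Gaussian with variance
$$m^{-1}\sum_{j\in J_0}\|\tilde H_jy\|^2\ge\|\bar Hy\|^2\ge(v^\top u_k)^2.$$
Given everything except $\phi_d$, the variable $Z$ is centered Gaussian with variance at least $(y^\top w)^2$. Hence $|Z|\ge c$ with probability at least $0.9$. For large $C_0$, the bounds $c\le|Z|\le CV$ imply $1/2\le\hat\lambda\le2$. ∎

### B.5 Adaptive upper bound in Theorem 2

This is the usual power iteration. Normalize $\lambda_1=1$, and take $k=\lceil C_0\log r\rceil$ and $B=\lceil Ckr\rceil$. Let $\Pi=\tilde H_k\cdots\tilde H_1$ and $\hat\lambda=\|\Pi\phi\|^{1/k}$, where $\phi\sim\mathcal N(0,I)$.

By (C.1), $\mathbb E\tilde H^2\preceq(1+2r/B)H$. Thus $\mathbb E\|\Pi\phi\|^2\le r(1+2r/B)^k\le2r$. For a top unit eigenvector $v$, the variable $v^\top\Pi v$ has mean 1 and second moment at most $(1+2r/B)^k\le1.001$. Given $\Pi$, the variable $v^\top\Pi\phi$ is Gaussian with variance at least $(v^\top\Pi v)^2$. So $c\le\|\Pi\phi\|\le C\sqrt r$ with probability at least $0.9$. For large $C_0$ the estimator succeeds, using $kB=O(r\log^2r)$ examples. ∎

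## C Postponed proofs from Section 4

### C.1 Proof of Theorem 3(a)

**Step 1: reduction to a shifted Gaussian matrix.** Normalize $\tau=1$ and put $\beta=d\lambda_1=(\gamma+o(1))/\zeta_c$. Since $\zeta_c\asymp1+t$, the product $(1+t)\beta$ is bounded. By (1), we may write
$$Y/\sqrt d=K^{1/2}G+K\,\mathrm{diag}\Big(\frac{\chi_j-g_j}{\sqrt{dK_{jj}}}\Big),$$
where $G$ has independent $\mathcal N(0,1/d)$ entries and is independent of $K$.

We have $\max_j(|\chi_j-\sqrt B|+|g_j|)=O_P(\sqrt{\log d})$. Lemma 2 gives $\max_j|K_{jj}-1|=o_P(\beta)$. So the diagonal matrix above is $tI+o_P(1)$ in operator norm. Lemma 2 also gives $\|K-\bar K\|=o_P(\beta)$, where
$$\bar K=I+\sum_{i\le k}\beta_iu_iu_i^\top.$$
Here $k=o(d)$, the $u_i$ are orthonormal, $\beta_i\ge0$, and $\max_i\beta_i=(1+o_P(1))\beta$.

Finally, $\hat\tau=1+o_P(\beta)+O_P((dB)^{-1/2})$, so $(1+t)(\hat\tau-1)=o_P(1)$. Together these estimates give
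$$\hat\sigma=\|\bar Y\|+o_P(1),\qquad\bar Y=\bar K^{1/2}G+t\bar K.\tag{4}$$

**Step 2: the matrix without spikes.** For $\zeta>0$, write
$$\omega=\sqrt{\zeta+t^2},\qquad\Theta=\begin{pmatrix}\omega&-t\\-t&\omega\end{pmatrix}^{-1}=\frac1\zeta\begin{pmatrix}\omega&t\\t&\omega\end{pmatrix}.$$
Let $g,g'\sim\mathcal N(0,I/d)$ be independent. The Sudakov–Fernique inequality gives
$$\mathbb E\|tI+G\|\le\mathbb E\max_{\|x\|=\|y\|=1}\big(tx^\top y+g^\top x+g'^\top y\big).$$
Add $\omega-\frac\omega2(\|x\|^2+\|y\|^2)$, which is zero on the constraint set, and maximize over all $x,y$. This bounds the right side by $\omega+\frac12\mathrm{Tr}\,\Theta=\sigma(\zeta)$. By concentration,
$$\|tI+G\|\le\sigma(\zeta_c)+o_P(1).\tag{5}$$

Write $\zeta=\kappa\zeta_c$ with $\kappa\ge1$. Then
$$\frac{d\sigma}{d\kappa}=\Big(1-\frac{\zeta+2t^2}{\zeta^2}\Big)\frac{\zeta_c}{2\omega}\ge\Big(1-\frac1\kappa\Big)\frac{\zeta_c}{2\omega}.\tag{6}$$
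For $\kappa$ in a compact subset of $(1,\infty)$, this is bounded away from zero uniformly in $t$. From now on take $\kappa$ in such a set, and put $\sigma=\sigma(\zeta)$. By (5) and (6), with probability tending to one the matrix
$$\mathcal R=\begin{pmatrix}\sigma I&-(tI+G)\\-(tI+G)^\top&\sigma I\end{pmatrix}^{-1}$$
is positive definite and has bounded norm.

We claim that the normalized traces of its four blocks form the matrix $\Theta+o_P(1)$. It suffices to check subsequences along which $\kappa$ converges and $t$ converges in $[0,\infty]$.

Suppose that $t$ has a finite limit. We use two standard facts (Mingo and Speicher, 2017). First, $G$ converges in $*$-moments to a circular element. Second, the limiting block traces of the resolvent above solve the Dyson equation
$$\Theta^{-1}=\begin{pmatrix}\sigma-\Theta_{22}&-t\\-t&\sigma-\Theta_{11}\end{pmatrix},\qquad\Theta\sim I/\sigma\ \text{ as }\sigma\to\infty.$$
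Our $\Theta$ is this solution, continued analytically over $\sigma>\sigma(\zeta_c)$. Bound (5) and the Neumann series turn convergence of moments into the claim.

Suppose instead that $t\to\infty$. Rotate the two blocks to the basis $(1,\pm1)/\sqrt2$, and put $S=(G+G^\top)/2$. The Schur complement formula gives
$$\mathcal R=\mathrm{diag}\big(((\sigma-t)I-S)^{-1},\,0\big)+o_P(1).$$
With $w=\omega-t\to\kappa/\sqrt2$, we have $\sigma-t=w+1/(2w)+o(1)$. By the semicircle law with variance $1/2$, the first block has normalized trace $1/w+o_P(1)$. In this basis $\Theta=\mathrm{diag}(1/w,\,1/(w+2t))$, so the claim holds again.

The law of $G$ is invariant under orthogonal conjugation. We may therefore take $U=(u_1,\dots,u_k)$ to be a uniformly random frame independent of $G$. Concentration on the orthogonal group and a net in $\mathbb R^k$ show that each $U^\top\mathcal R_{ab}U$ is within $O_P(\sqrt{k/d})$ of $d^{-1}\mathrm{Tr}(\mathcal R_{ab})I$. Hence, in operator norm,
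$$\mathcal R_U:=(I_2\otimes U)^\top\mathcal R\,(I_2\otimes U)=\Theta\otimes I_k+o_P(1).\tag{7}$$

**Step 3: the top singular value.** The inequality $\|\bar Y\|<\sigma$ is equivalent to $\left(\begin{smallmatrix}\sigma I&-\bar Y\\-\bar Y^\top&\sigma I\end{smallmatrix}\right)\succ0$. After congruence by $\mathrm{diag}(\bar K^{-1/2},I)$, this becomes
$$\mathcal R^{-1}-\sum_iF(\beta_i)\otimes u_iu_i^\top\succ0,\qquad F(b)=\begin{pmatrix}\sigma b/(1+b)&t(\sqrt{1+b}-1)\\t(\sqrt{1+b}-1)&0\end{pmatrix}.$$
Equivalently, the largest eigenvalue of $\mathcal R_U^{1/2}\big(\sum_iF(\beta_i)\otimes e_ie_i^\top\big)\mathcal R_U^{1/2}$ is below 1. The $F(\beta_i)$ are bounded because $(1+t)\beta$ is. By (7), that eigenvalue equals $\max_i\ell(\beta_i)+o_P(1)$, where $\ell(b)$ is the larger eigenvalue of $\Theta^{1/2}F(b)\Theta^{1/2}$.

The other eigenvalue of this $2\times2$ matrix is bounded and nonpositive, since $\det F(b)\le0$. Direct calculation gives
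$$\det(I-\Theta F(b))=\frac{\omega^2-b\omega^2/\zeta-t^2(1+b)^2}{(1+b)\zeta}=\frac{1-\Psi(b,\zeta)}{1+b}.$$
So $1-\ell(b)$ and $1-\Psi(b,\zeta)$ have the same sign and comparable size.

For $y\ge1$, the definition of $\Psi$ gives
$$y\le\frac{\Psi(yb,\zeta)}{\Psi(b,\zeta)}\le y^2,\qquad y\le\frac{\Psi(b,\zeta)}{\Psi(b,y\zeta)}\le y^2.\tag{8}$$
The identity $\zeta_c^2=\zeta_c+2t^2$ gives $\Psi(1/\zeta_c,\zeta_c)=1$. Let $\zeta_*$ solve $\Psi(\beta,\zeta_*)=1$. By (8),
$$\sqrt\gamma-o(1)\le\zeta_*/\zeta_c\le\gamma^2+o(1).$$
Since $\gamma>1$, Step 2 applies at $\zeta=(1+\varepsilon)^{\pm1}\zeta_*$ for every small fixed $\varepsilon>0$. By (8), $1-\Psi(\beta,\zeta)$ is bounded away from zero at these two points, with opposite signs. Therefore, with probability tending to one,
$$\sigma\big(\zeta_*/(1+\varepsilon)\big)\le\|\bar Y\|<\sigma\big((1+\varepsilon)\zeta_*\big).$$
By (4) and (6), $\hat\zeta/\zeta_*\to1$ in probability. By (8), $\hat\beta/\beta\to1$, and hence $\hat\lambda/\lambda_1\to1$. ∎

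### C.2 Proof of Theorem 3(b)

Take $H=I/N+hvv^\top$, where $v$ is a uniformly random unit vector and $h=\gamma/(d\zeta_c)$. For large $N$ we have $s(H)\le2$ and $\lambda_1/\lambda_c=\gamma+o(1)$. In the limit $N\to\infty$,
$$K=I+\beta uu^\top,\qquad\beta=h\|z\|^2,$$
where $u=z/\|z\|$ is uniform on the sphere and independent of $\beta$. Call the resulting law of the sketch $P_\gamma$, and write $P_0$ for the law with $K=I$. The matrices $M$ and $Y$ determine each other, so we work with the density (2).

Fix $\gamma'\in(\gamma,1)$. With probability $1-o(1)$,
$$\beta\le\gamma'/\zeta_c\qquad\text{and}\qquad\sum_ju_j^4\le4/d.\tag{9}$$
The first inequality implies $\beta+2t^2\beta^2\le\gamma'$. Consequently $q=2t^2\beta^2/(1-\beta)$ satisfies
$$q\le\gamma',\qquad(1-\beta^2)(1-q)\ge1-\gamma'.\tag{10}$$

**Step 1: two spikes.** Fix $\beta$ and two unit vectors $u,u'$ satisfying (9). Let $\rho=u^\top u'$, $K'=I+\beta u'u'^\top$, and $K''=(K^{-1}+K'^{-1}-I)^{-1}$. Since $\beta<1$, the matrix $K''$ is positive definite. The Woodbury identity gives
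$$K''=I+\frac{\beta}{1-\beta^2\rho^2}\Big(uu^\top+u'u'^\top+\beta\rho\,(uu'^\top+u'u^\top)\Big),\qquad\frac{\det K''}{\det K\det K'}=\frac1{1-\beta^2\rho^2}.$$
Integrating (2) column by column, the likelihood ratios satisfy
$$\mathbb E_0\mathcal L_u\mathcal L_{u'}=(1-\beta^2\rho^2)^{-d/2}\prod_j\Big(\frac{K''_{jj}}{K_{jj}K'_{jj}}\Big)^{(B-1)/2}.$$

Put $b_j=\beta(u_j^2+u_j'^2)$. Then $K_{jj}K'_{jj}\ge1+b_j$ and
$$K''_{jj}=1+b_j+\frac{\beta^2(\rho^2b_j+2\rho u_ju_j')}{1-\beta^2\rho^2}.$$
We use $\log(1+x)\le x$ and $0\le1-(1+b_j)^{-1}\le b_j$. We also have $\sum_jb_j=2\beta$, and (9) gives $\sum_j|u_ju_j'|b_j\le8\beta/d$. Therefore
$$\sum_j\log\frac{K''_{jj}}{K_{jj}K'_{jj}}\le\frac{2\beta^2(1+\beta)\rho^2+16\beta^3/d}{1-\beta^2\rho^2}.$$
Multiply by $(B-1)/2\le dt^2/2$. The last term contributes at most $8t^2\beta^3/(1-\beta^2)\le2q$. Hence
$$\mathbb E_0\mathcal L_u\mathcal L_{u'}\le e^{2q}\,(1-\beta^2\rho^2)^{-d/2}\,e^{qdw^2/2},\qquad w=\rho\sqrt{\frac{1-\beta^2}{1-\beta^2\rho^2}}.\tag{11}$$

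**Step 2: averaging over the spikes.** For independent uniform $u,u'$, the overlap $\rho$ has density proportional to $(1-\rho^2)^{(d-3)/2}$. The map $\rho\mapsto w$ is a bijection of $[-1,1]$, and
$$(1-\beta^2\rho^2)^{-d/2}(1-\rho^2)^{(d-3)/2}\,\mathrm d\rho=(1-\beta^2)^{-1/2}(1-w^2)^{(d-3)/2}\,\mathrm dw.$$
So the right side of (11) has mean $e^{2q}(1-\beta^2)^{-1/2}\,\mathbb Ee^{qd\rho^2/2}$.

For $g\sim\mathcal N(0,I_d)$, the variable $d\rho^2$ has the law of $\mathbb E\big[g_1^2\,\big|\,g/\|g\|\big]$. Jensen's inequality gives $\mathbb Ee^{qd\rho^2/2}\le(1-q)^{-1/2}$.

Let $\tilde{\mathcal L}$ be the average over $(\beta,u)$ of the likelihood ratio times the indicator of (9). By (10) and convexity in the mixture over $\beta$,
$$\mathbb E_0\tilde{\mathcal L}=1-o(1),\qquad\mathbb E_0\tilde{\mathcal L}^2\le f(\gamma'):=\frac{e^{2\gamma'}}{\sqrt{1-\gamma'}}.\tag{12}$$

**Step 3: conclusion.** Take $\gamma'=(1+\gamma)/2$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies $P_\gamma(\mathcal E)\le\sqrt{f(\gamma')P_0(\mathcal E)}+o(1)$. Splitting into cases according to whether $P_0(\mathcal E)\le1/(4f(\gamma'))$ gives
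$$\mathrm{TV}(P_\gamma,P_0)\le1-\frac1{4f(\gamma')}+o(1).$$
Now apply (12) to a small constant $\gamma_2$, with $2\gamma_2$ in the role of $\gamma'$. This gives
$$\mathrm{TV}(P_{\gamma_2},P_0)\le\tfrac12\sqrt{f(2\gamma_2)-1}+o(1).$$
Choose $\gamma_2\le\gamma/(2\alpha)$ so small that the first term is at most $1/(16f(\gamma'))$. The priors with parameters $\gamma$ and $\gamma_2$ then satisfy the theorem with $p=1/(8f(\gamma'))$. ∎
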